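# Offline Optimization of Ranking Policies with Unknown Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking policies are often chosen from logged clicks before anyone deploys them. The guarantees of Li et al. (2018) for this problem, and their later refinements, need one of two conditions. Either the log covers every item-position pair that a good policy uses, or the examination probabilities of the positions are known. We prove guarantees that need neither. Our estimators learn the examination probabilities from the same log, do not model relevance, and do not require any context to repeat. The price of unknown examination probabilities is an additive term that is independent of the size of the policy class. In the position-based model, it is governed by effective resistances in a graph on the positions. We prove a lower bound that matches our rate up to constants when the examination probabilities have a bounded range and the policy class is not too small. We also allow an estimated logging policy, which yields a corrected and sharper form of the theorem of Li et al.

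## 1 Introduction

A search engine or recommender system shows lists of $K$ items and records which items are clicked. Given $n$ such records from a logging policy $\pi$, we want to choose a policy $h$ from a class $\mathcal H$ with a high expected number of clicks $V(h)$. Li et al. (2018) built clipped importance sampling estimators for this task from click models. Their main theorem states that the maximizer $\tilde h$ of the item-position (IP) estimator satisfies
$$
V(\tilde h)\ \ge\ \max_{h\in\mathcal H_{\rm IP}}V(h)-2K\sqrt{\frac{\ln(4/\delta)}{2n}} \tag{1}
$$
with probability at least $1-\delta$, up to two further terms when $\pi$ is estimated. Here $\mathcal H_{\rm IP}$ contains the policies that show each item at each position with at most $M$ times the logging probability.

The class $\mathcal H_{\rm IP}$ can be very small. If the logging policy only swaps neighboring items, it excludes every policy that moves an item by two places. The position-based model (PBM) gives a much larger class $\mathcal H_{\rm PBM}$, in which only the total exposure of each item must be covered. However, the PBM estimator takes the true examination probabilities as an input. Later work has improved the statistical term in such bounds but, to our knowledge, has kept one of these two requirements (Section 6).

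We compete with $\mathcal H_{\rm PBM}$ without this input. Suppose that the examination probabilities have $d$ unknown parameters and a bounded range, and that a list gets at most $s\le K$ clicks. At constant confidence, our loss against a policy $h$ is of order
$$
\sqrt{\frac{s\,C(h)\ln|\mathcal H|}{n}}+\sqrt{\frac{s\,B(h)\,d}{n}},
$$
plus an explicit $1/n$ term. Here $C(h)$ is the second moment of the importance weights that we would use if the examination probabilities were known. In the PBM, $B(h)\le C(h)+V(h)^2R$, where $R$ is the largest effective resistance between two positions.

Our contributions are as follows.

1. We define *balanced* policies, a class that contains $\mathcal H_{\rm IP}$. In the PBM, every policy in $\mathcal H_{\rm PBM}$ is balanced whenever the graph on the positions is connected.
2. We prove the above bound for every balanced policy and every $n$, with an estimator that is computed by convex programming (Theorem 4.3).
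3. We extend the guarantee to an estimated logging policy and to general classes of examination functions (Theorem 4.4). In the setting of Li et al., this removes one of their two error terms.
4. We show that both leading terms are necessary (Theorem 4.5), and that the value of an unbalanced policy cannot be certified (Proposition 4.6). The lower bound also shows that (1) needs a correction.

We keep the symbols of Li et al. where possible. All constants in $O(\cdot)$ are absolute, and $0/0=0$.

## 2 Setting

A *cell* $c=(a,k)$ consists of an item $a$ from a finite set and a position $k\in\{1,\dots,K\}$. In each of $n$ independent rounds, a context $x$ is drawn from a fixed distribution. Given $x$, a list is drawn from $\pi(\cdot\mid x)$, and click indicators $w(c)\in\{0,1\}$ are drawn independently of the list. The indicators have means $\bar w(x,c)$ and may depend on each other arbitrarily. We observe the context, the list, and the indicators of the displayed cells. A logged list has at most $s$ clicks. The choice $s=K$ is always valid.

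For a function $f(x,c)$, let
$$
\langle f\rangle=\mathbb E_x\sum_c f(x,c),\qquad \hat E(f)=\frac1n\sum_{i=1}^n\ \sum_{c\text{ clicked in round }i}f(x_i,c).
$$
We write $h(x,c)$ for the probability that policy $h$ displays cell $c$ in context $x$, and put
$$
\lambda=\pi\bar w,\qquad \tau=h\bar w .
$$
Then $V(h)=\langle\tau\rangle$, $\mathbb E\hat E(f)=\langle\lambda f\rangle$, and $\langle\lambda\rangle\le s$. The class $\mathcal H$ is finite. The estimated logging policy $\hat\pi$ is fixed independently of the data, and its error is $\eta=\langle|\hat\pi-\pi|\,\bar w\rangle$.

The cells are partitioned into known *groups*, and $[f](x,c)$ denotes the sum of $f(x,\cdot)$ over the group of $c$. Our click model is
$$
\bar w=\mu p .
$$
The *relevance* $\mu\ge0$ is constant on each group in each context, and is otherwise arbitrary. The *examination function* $p$ is an unknown member of a known class $\mathcal P$ of positive functions. We assume that $|\ln(q/q')|\le\Lambda/2$ for all $q,q'\in\mathcal P$.

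| Click model | Groups | $\mathcal P$ | $\Lambda$ |
|---|---|---|---|
| IP | single cells | $\{1\}$ | $0$ |
| Document-based model, or PBM with known $p$ | cells of one item | $\{p\}$ | $0$ |
| PBM with unknown $p$ | cells of one item | $q(x,a,k)=q_k\in[p_{\min},1]$ | $2\ln(1/p_{\min})$ |

The first two rows are the structured models of Li et al. Their list estimator is also covered, by taking the cells to be list-position pairs.

We call $\mathcal P$ *log-linear* if it consists of the functions $q_\theta=p_0e^{\theta\cdot\phi}$ for $\theta\in\Theta$. Here $p_0(x,c)>0$ and the bounded features $\phi(x,c)\in\mathbb R^d$ are known, and $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. We then write $p=q_{\theta^*}$. The last row of the table has $d=K$ and $\phi=e_k$. Other features let examination depend on the device or the query.

## 3 Estimators

We first describe two quantities attached to a candidate examination function. We then combine them into two estimators. Both use a finite set $\Gamma\subset(0,1]$ of step sizes, a confidence level $\delta\in(0,1)$, and
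$$
\ell_{\mathcal H}=\ln(6|\Gamma||\mathcal H|/\delta).
$$

### 3.1 Weights and Click Locations

For $q,q'\in\mathcal P$, let
$$
\omega_{h,q}=\frac{[hq]}{[\hat\pi q]},\qquad P_q=\frac{\hat\pi q}{[\hat\pi q]},\qquad \sigma_{q,q'}=\ln\frac q{q'}-\ln\frac{[\hat\pi q]}{[\hat\pi q']}.
$$
We call a group *empty* in a context if $[\hat\pi]=0$ there. On empty groups, we set $\omega_{h,q}$, $P_q$, and the last logarithm to zero. Note that $|\sigma_{q,q'}|\le\Lambda$ and $P_q=e^{\sigma_{q,q'}}P_{q'}$.

The weight $\omega_{h,p}$ is the importance weight of Li et al. When $\hat\pi=\pi$, the clicks in a group are spread over its cells in the proportions $P_p$, whatever $\mu$ is. Therefore $\hat E(\sigma_{q',q})$ measures the evidence for $q'$ against $q$ without any model of relevance. Our estimators evaluate $h$ under its least favorable $q$, and charge each $q$ for the evidence against it.

### 3.2 Likelihood Estimator

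Let $\hat\pi=\pi$, let $\mathcal P$ be log-linear, and put $\ell_d=d+\ln(6|\Gamma|/\delta)$. Define
$$
\hat V_{\rm lik}(h)=\max_{\substack{\gamma,\kappa\in\Gamma\\ \kappa\le\gamma}}\ \min_{q\in\mathcal P}\left\{\frac{\hat E(\ln(1+\gamma\omega_{h,q}))}{\gamma}+\max_{q'\in\mathcal P}\frac{\hat E(\sigma_{q',q})}{\kappa}-\frac{s\ell_{\mathcal H}}{\gamma n}-\frac{56(2+\Lambda)s\ell_d}{\kappa n}\right\}.
$$
The first term applies the logarithmic smoothing of Sakhi et al. (2024) to each click. Up to an affine function of $\theta$, the objective at $q=q_\theta$ is
$$
\hat E\Big(\tfrac1\gamma\ln[(\pi+\gamma h)q_\theta]+\big(\tfrac1\kappa-\tfrac1\gamma\big)\ln[\pi q_\theta]\Big).
$$
This is convex in $\theta$ because $\kappa\le\gamma$. The maximizing $q'$ does not depend on $q$ or $h$, and is found by one concave maximization.

### 3.3 Robust Estimator

Now let $\hat\pi$ and $\mathcal P$ be general. Fix $M\ge1$, put $\bar M=2(1+\Lambda)M$, and let $\Gamma\subset(0,1/\bar M]$. Fix $\xi\in[0,1/2]$ and a finite set $\mathcal Q\subseteq\mathcal P$ such that every $q'\in\mathcal P$ satisfies $\sup|\ln(q/q')|\le\xi$ for some $q\in\mathcal Q$. Put $\ell_{\mathcal Q}=\ln(6|\Gamma||\mathcal Q|/\delta)$.

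We replace the likelihood ratio by a bounded test. On nonempty groups, let
$$
\rho=\tanh(\sigma_{q',q}/2),\qquad \psi=\max\{-\bar M,\min\{\rho/\kappa,\bar M\}\},\qquad t^\kappa_{q',q}=\psi-\tfrac12[(P_q+P_{q'})\psi].
$$
On empty groups, all three are zero. Then $t^\kappa_{q',q}=-t^\kappa_{q,q'}$. Define
$$
\hat V_{\rm rob}(h)=\max_{\gamma,\kappa\in\Gamma}\ \min_{q\in\mathcal Q}\left\{\frac{\hat E(\ln(1+\gamma\min\{\omega_{h,q},\bar M\}))}{\gamma}+4\max_{q'\in\mathcal Q}\hat E(t^\kappa_{q',q})-\frac{s\ell_{\mathcal H}}{\gamma n}-\frac{16s\ell_{\mathcal Q}}{\kappa n}\right\}.
$$
This estimator does not need to know $\eta$.

## 4 Analysis

Section 4.1 describes the policies that we compete with. Section 4.2 states our guarantees, and Section 4.3 gives lower bounds. The remaining two subsections contain their proofs.

### 4.1 Balanced in a Larger Class of Policies

Let $\mathcal T$ be the linear span of the functions $\ln(q/q')$, for $q,q'\in\mathcal P$, and of all bounded functions that are constant on each group in each context. In particular, $\sigma_{q,q'}\in\mathcal T$. A bounded function $g$, which may be negative, is a *balanced weight* for $h$ if
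$$
\langle\lambda gf\rangle=\langle\tau f\rangle\qquad\text{for all }f\in\mathcal T. \tag{2}
$$
A policy is *balanced* if it has such a weight. Let $\omega^*=[\tau]/[\lambda]$, and define
$$
C(h)=\langle\lambda\,\omega^{*2}\rangle,\qquad B(h)=\inf_g\langle\lambda g^2\rangle,\qquad B_M(h)=\inf_{g:\,|g|\le M}\langle\lambda g^2\rangle .
$$
The infima are over balanced weights, and are infinite if there are none. Where $\mu>0$, we have $\omega^*=[hp]/[\pi p]$. Balanced weights appear only in the analysis.

By (2), $[\lambda g]=[\tau]$ almost surely. Thus $\omega^*$ is the $\lambda$-weighted average of $g$ in each group. It follows that
$$
\omega^*\le\sup|g|,\qquad C(h)\le B(h)\le B_M(h).
$$

In our notation, the classes of Li et al. are
$$
\mathcal H_{\rm IP}=\{h\in\mathcal H:h\le M\pi\},\qquad \mathcal H_{\rm PBM}=\{h\in\mathcal H:[hp]\le M[\pi p]\}.
$$

**Proposition 4.1.** *For every $\mathcal P$, each $h\in\mathcal H_{\rm IP}$ satisfies $B_M(h)\le\langle h^2\bar w/\pi\rangle\le MV(h)$. If $\mathcal P=\{p\}$, each $h\in\mathcal H_{\rm PBM}$ satisfies $B_M(h)=C(h)\le MV(h)$.*

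*Proof.* Take $g=h/\pi$ for the first claim and $g=\omega^*$ for the second. ∎

For a log-linear class, $B(h)$ has a closed form. Let
$$
\tilde\phi=\phi-[\lambda\phi]/[\lambda],\qquad I=\langle\lambda\tilde\phi\tilde\phi^\top\rangle,\qquad b=\langle\tau\tilde\phi\rangle .
$$
In the PBM, $I$ is the Laplacian of the *position graph*, in which positions $j\ne k$ are joined with conductance
$$
\mathbb E_x\sum_a\frac{\lambda(x,a,j)\,\lambda(x,a,k)}{\sum_i\lambda(x,a,i)} .
$$

**Proposition 4.2.** *Let $\mathcal P$ be log-linear and $h\in\mathcal H_{\rm PBM}$.*

*(a) If $b$ is in the range of $I$, then $B(h)=C(h)+b^\top I^+b$, where $I^+$ is the pseudoinverse.*

*(b) In the PBM with unknown $p$, suppose that the position graph is connected and has largest effective resistance $R$. Then $B_{M'}(h)\le C(h)+V(h)^2R$ for $M'=M+V(h)R$.*

*Proof.* Let $g^*=\omega^*+(I^+b)\cdot\tilde\phi$. Since $[\lambda\tilde\phi]=0$, we have $[\lambda g^*]=[\tau]$ and $\langle\lambda g^*\tilde\phi\rangle=b$. Hence $g^*$ is balanced. It also lies in $\mathcal T$, so $\langle\lambda(g-g^*)g^*\rangle=0$ for every balanced $g$. Therefore $g^*$ has the smallest second moment, which equals $C(h)+b^\top I^+b$.

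In the PBM, $\tilde\phi(x,a,k)$ is a convex combination of the vectors $e_k-e_j$ wherever $[\lambda]>0$, and $\tau=0$ elsewhere. By connectivity, these vectors lie in the range of $I$. In the seminorm $\|v\|^2=v^\top I^+v$, their squared lengths are the effective resistances. Thus $\|\tilde\phi\|\le\sqrt R$ wherever $[\lambda]>0$, and $\|b\|\le V(h)\sqrt R$. Claim (b) follows after setting $g^*=0$ wherever $[\lambda]=0$. ∎

As an example, let each context have a base list whose items have relevance at least $\mu_0>0$. With equal probabilities, the logging policy shows this list, swaps positions $(1,2),(3,4),\dots$, or swaps positions $(2,3),(4,5),\dots$. Neighboring positions are then joined with conductance at least $\mu_0p_{\min}^2/9$, so $R\le9K/(\mu_0p_{\min}^2)$. Every policy that reorders the base list is balanced, with $\omega^*\le1/p_{\min}$. In contrast, a policy that moves an item by two places is outside $\mathcal H_{\rm IP}$ for every $M$.

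### 4.2 Policy Optimization

We begin with a known logging policy.

**Theorem 4.3.** *Let $\hat\pi=\pi$, let $\mathcal P$ be log-linear, and let $\tilde h$ maximize $\hat V_{\rm lik}$ over $\mathcal H$. Fix a balanced $h\in\mathcal H$, and let $M_h=\max\{1,\sup\omega^*\}$. With probability at least $1-\delta$,*
$$
V(\tilde h)\ge V(h)-\frac32\gamma C(h)-\frac{2s\ell_{\mathcal H}}{\gamma n}-(2+\Lambda)\Big(4\kappa B(h)+\frac{112\,s\ell_d}{\kappa n}\Big)
$$
*for all $\gamma,\kappa\in\Gamma$ with $\kappa\le\gamma\le1/M_h$.*

No tuning is needed. With $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2(Kn)\rceil\}$, the theorem gives
$$
V(h)-V(\tilde h)=O\left(\sqrt{\frac{sC(h)\ell_{\mathcal H}}n}+(2+\Lambda)\sqrt{\frac{sB(h)\ell_d}n}+\frac{M_hs\,(\ell_{\mathcal H}+(2+\Lambda)\ell_d)}n\right). \tag{3}
$$
To see this, take
$$
\kappa=\min\Big\{\frac1{M_h},\sqrt{\frac{s\ell_d}{nB(h)}}\Big\},\qquad \gamma=\max\Big\{\kappa,\ \min\Big\{\frac1{M_h},\sqrt{\frac{s\ell_{\mathcal H}}{nC(h)}}\Big\}\Big\},
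$$
round both down to $\Gamma$, and use $C(h)\le B(h)$. If $\kappa$ falls below the grid, the right-hand side of (3) exceeds $K$ and the bound is trivial.

Now we discuss (3). Its first term is the rate for known examination probabilities. The coefficient $B(h)$ never multiplies $\ln|\mathcal H|$, and it is absent from the $1/n$ term. By Proposition 4.2, in the PBM with a connected position graph, (3) holds for each $h\in\mathcal H_{\rm PBM}$ with
$$
d=K,\qquad C(h)\le MV(h),\qquad B(h)\le C(h)+V(h)^2R .
$$
There is no minimum sample size.

Next we allow an estimated logging policy and a general class $\mathcal P$.

**Theorem 4.4.** *Let $\tilde h$ maximize $\hat V_{\rm rob}$ over $\mathcal H$, and fix $h\in\mathcal H$ with $B_M(h)<\infty$. With probability at least $1-\delta$, for all $\gamma,\kappa\in\Gamma$,*
$$
V(\tilde h)\ge V(h)-9\gamma C(h)-\frac{s(\ell_{\mathcal H}+\ell_{\mathcal Q})}{\gamma n}-2\kappa B_M(h)-\frac{32s\ell_{\mathcal Q}}{\kappa n}-53\bar M(\eta+s\xi).
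$$
*If $\mathcal P=\{p\}$, we may instead run the estimator with $\bar M=M$. The bound then becomes*
$$
V(\tilde h)\ge V(h)-\gamma C(h)-\frac{2s\ell_{\mathcal H}}{\gamma n}-M\eta. \tag{4}
$$

Take $\xi=1/(2n)$ and the part of the above grid in $(0,1/\bar M]$. Optimizing in the same way gives
$$
V(h)-V(\tilde h)=O\left(\sqrt{\frac{sC(h)\ell_{\mathcal H}}n}+\sqrt{\frac{sB_M(h)\ell_{\mathcal Q}}n}+\frac{\bar Ms(\ell_{\mathcal H}+\ell_{\mathcal Q})}n+\bar M\eta\right).
$$
In the PBM, a grid on the values $\ln q_k$ has $\ln|\mathcal Q|=O(K\ln(2+n\Lambda))$.

Inequality (4) is in the setting of Li et al. Their theorem subtracts two terms for the error in $\hat\pi$, one for the comparator and one for the learned policy. For a comparator in $\mathcal H_{\rm IP}$, the first of these is exactly $M\eta$. Thus (4) removes the second.

### 4.3 Lower Bounds

**Theorem 4.5.** *Fix integers $s,m\ge1$, reals $M\ge2$ and $r\in(0,1/4]$, and $n\ge Mm/r$. There are two families of problems, each with a known logging policy and $|\mathcal H|=2^m$, in which $\mathcal H=\mathcal H_{\rm IP}$ and $B(h)\le2srM$ for all $h\in\mathcal H$.*

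*(a) In the first family, $p$ is known and $K=s$.*

*(b) In the second family, $p$ depends only on the position, $\mathcal P$ is log-linear with $d=m$ and $\Lambda=2\ln3$, and $C(h)\le2sr$ for all $h\in\mathcal H$.*

*In either family, for every rule that selects $\tilde h\in\mathcal H$, there is a problem on which*
$$
\max_{h\in\mathcal H}V(h)-V(\tilde h)\ge\frac s{40}\sqrt{\frac{rMm}n}
$$
*with probability at least $1/7$.*

This determines the minimax rate. Fix $0<C_0\le B_0$ and $1\le d\le m$. Consider the log-linear problems with $|\mathcal H|\le2^m$, dimension at most $d$, and $\Lambda\le2\ln3$, whose best policy satisfies $C(h)\le C_0$, $B(h)\le B_0$, and $\omega^*\le\max\{2,2C_0/s\}$. At a constant confidence level $\delta\le1/8$ and for all large $n$, the minimax loss is of order
$$
\sqrt{sC_0m/n}+\sqrt{sB_0d/n}.
$$
The upper bound is Theorem 4.3 with $\Gamma$ consisting of the two step sizes tuned to $C_0$ and $B_0$. For the lower bound, take $r=\min\{1/4,C_0/(4s)\}$. Apply (a) with $M=C_0/(2sr)$, and apply (b) with $M=B_0/(2sr)$ and $d$ in place of $m$.

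Part (a) also shows that (1) cannot hold as printed, for any selection rule. It is violated when $r=1/4$, $\delta=1/8$, and $Mm\ge10^5$. Its proof applies Hoeffding's inequality to a data-dependent policy, and uses the range $K$ for summands that can reach $KM$. Inequality (4), with $\gamma$ tuned, gives the order $K\sqrt{M\ln(|\mathcal H|/\delta)/n}$, which matches part (a) at constant confidence.

The next result shows that $B(h)$ is the relevant coefficient on individual problems too.

**Proposition 4.6.** *Suppose that there are finitely many contexts, $\mathcal P$ is log-linear with $\theta^*$ in the interior of $\Theta$, $\bar w\le1/2$, and clicks are independent given the context. Fix $\pi$ and $h$. For each $n$, let $\underline V$ be a statistic such that $\underline V\le V(h)$ with probability at least $3/4$ under every instance of the model with independent clicks.*

*(a) If $h$ is not balanced, there is $\Delta>0$ such that $\underline V\le V(h)-\Delta$ with probability at least $3/4$, for every $n$.*

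*(b) If $0<B(h)<\infty$, then $\underline V\le V(h)-\frac16\sqrt{B(h)/n}$ with probability at least $1/2$, for all large $n$.*

### 4.4 Proofs for Section 4.2

Both theorems rely on the following bound, which handles dependent clicks.

**Lemma 4.7.** *If $\langle\lambda e^f\rangle<\infty$, then*
$$
\mathbb E\exp\big(\tfrac ns\hat E(f)\big)\le\exp\big(\tfrac ns\langle\lambda(e^f-1)\rangle\big).
$$
*Hence $\hat E(f)\le\langle\lambda(e^f-1)\rangle+s\ell/n$ with probability at least $1-e^{-\ell}$.*

*Proof.* List the values of $f$ at the clicks of one round, and pad them with zeros to get $f_1,\dots,f_s$. By convexity, $\exp(\frac1s\sum_jf_j)\le1+\frac1s\sum_j(e^{f_j}-1)$. The right-hand side has mean $1+\langle\lambda(e^f-1)\rangle/s$. Multiply over rounds and use $1+u\le e^u$. Markov's inequality gives the second claim. ∎

The next lemma bounds a concave process without a covering argument.

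**Lemma 4.8.** *Let $J\ge0$ be convex and continuous on $\Theta$, with $J(\theta^*)=0$. Let $F$ be a random continuous concave function on $\Theta$ such that, for a constant $\beta$ and all $\theta$,*
$$
\mathbb Ee^{F(\theta)}\le e^{\beta-J(\theta)},\qquad \mathbb Ee^{-F(\theta)}\le e^{\beta+3J(\theta)} .
$$
*Then $\sup F\le3\beta+7d+3\ell$ with probability at least $1-2e^{-\ell}$.*

*Proof.* The set $G=\{J\le d\}$ has volume $|G|>0$. By convexity, $\{J\le jd\}\subseteq\theta^*+j(G-\theta^*)$ for $j\ge1$. Therefore
$$
\frac1{|G|}\int_\Theta e^{-J}\le\sum_{j\ge1}j^de^{-(j-1)d}\le\Big(\sum_{j\ge1}je^{-(j-1)}\Big)^d\le e^d .
$$
Let $Z_+=|G|^{-1}\int_\Theta e^F$ and $Z_-=|G|^{-1}\int_Ge^{-F}$. Their means are at most $e^{\beta+d}$ and $e^{\beta+3d}$, respectively.

For $\theta\in\Theta$ and $\theta'\in G$, concavity gives $F(\theta)\le2F((\theta+\theta')/2)-F(\theta')$. If $\theta'$ is uniform on $G$, the midpoint is uniform on a subset of $\Theta$ of volume $2^{-d}|G|$. Averaging over $\theta'$ and applying Jensen's inequality gives
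$$
F(\theta)\le2\ln(2^dZ_+)+\ln Z_-\qquad\text{for all }\theta\in\Theta.
$$
Apply Markov's inequality to $Z_+$ and $Z_-$, and use $5+2\ln2<7$. ∎

*Proof of Theorem 4.3.* Write $C=C(h)$, $B=B(h)$, $\Lambda_1=2+\Lambda$, and $\sigma_\theta=\sigma_{q_\theta,p}$. Groups with $[\lambda]=0$ receive no clicks and have $\tau=0$, so we ignore them. For $0\le\kappa\le1/M_h$, let
$$
y_\theta=[\tau\sigma_\theta]/[\tau],\qquad f_\theta=\sigma_\theta-\kappa\omega^*y_\theta .
$$
Then $|y_\theta|\le\Lambda$ and $|f_\theta|\le2\Lambda$. The function $f_\theta$ is concave in $\theta$, because it is an affine function minus $(1-\kappa\omega^*)\ln[\pi q_\theta]$.

*Step 1: a uniform bound on $\hat E(f_\theta)$.* The function $D(\theta)=-\langle\lambda\sigma_\theta\rangle$ is convex and continuous, and vanishes at $\theta^*$. Since $[\lambda e^{\sigma_\theta}]=[\lambda]$ and $e^u-1-u\ge u^2/(2+|u|)$ for all real $u$,
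$$
D(\theta)=\langle\lambda(e^{\sigma_\theta}-1-\sigma_\theta)\rangle\ge\langle\lambda\sigma_\theta^2\rangle/\Lambda_1 .
$$
We have $\langle\lambda f_\theta\rangle=-D-\kappa\langle\tau\sigma_\theta\rangle$. By (2) and the Cauchy–Schwarz inequality,
$$
\kappa|\langle\tau\sigma_\theta\rangle|\le\kappa\sqrt{B\Lambda_1D}\le D/4+\Lambda_1\kappa^2B .
$$
With $\alpha=1/(8\Lambda_1)$, we also have
$$
\alpha\langle\lambda f_\theta^2\rangle\le\alpha(2\Lambda_1D+2\kappa^2\Lambda^2C)\le D/4+\Lambda_1\kappa^2B/4 .
$$
Let $\beta_0=\frac54\Lambda_1\kappa^2B$. Since $e^u-1\le u+u^2$ for $|u|\le1$,
$$
\langle\lambda(e^{\alpha f_\theta}-1)\rangle\le\alpha(\beta_0-D/2),\qquad\langle\lambda(e^{-\alpha f_\theta}-1)\rangle\le\alpha(\beta_0+3D/2).
$$
By Lemma 4.7, we can apply Lemma 4.8 with $F=\alpha n\hat E(f_\theta)/s$, $J=\alpha nD/(2s)$, and $\beta=\alpha n\beta_0/s$. Thus, with probability at least $1-\delta/(3|\Gamma|)$,
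$$
\sup_\theta\hat E(f_\theta)\le4\Lambda_1\kappa^2B+56\Lambda_1s\ell_d/n . \tag{5}
$$
We use (5) for $\kappa=0$ and for each $\kappa\in\Gamma$ with $\kappa\le1/M_h$. The total failure probability is at most $2\delta/3$.

*Step 2: no policy is overestimated.* Apply Lemma 4.7 to $\ln(1+\gamma\omega_{h',p})$, and note that $\langle\lambda\omega_{h',p}\rangle\le V(h')$. With probability at least $1-\delta/6$, for all $h'\in\mathcal H$ and $\gamma\in\Gamma$,
$$
\hat E(\ln(1+\gamma\omega_{h',p}))/\gamma\le V(h')+s\ell_{\mathcal H}/(\gamma n).
$$
Choose $q=p$ in the definition of $\hat V_{\rm lik}$, and use (5) with $\kappa=0$ to bound $\max_{q'}\hat E(\sigma_{q',p})$. This gives $\hat V_{\rm lik}(h')\le V(h')$ for all $h'\in\mathcal H$.

*Step 3: a lower bound for the comparator.* By Jensen's inequality,
$$
\omega_{h,q_\theta}=[\tau e^{\sigma_\theta}]/[\lambda]\ge\omega^*e^{y_\theta}.
$$
For $\epsilon\in[0,1]$, the weighted AM–GM inequality gives
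$$
\ln(1+\epsilon e^y)\ge\epsilon y-(1-\epsilon)\ln(1-\epsilon)\ge\epsilon y+\epsilon(1-\epsilon).
$$
Take $\epsilon=\gamma\omega^*$, and let $u=\omega^*-\gamma\omega^{*2}\in[0,\omega^*]$. Then
$$
\ln(1+\gamma\omega_{h,q_\theta})/\gamma-\sigma_\theta/\kappa\ \ge\ u-f_\theta/\kappa . \tag{6}
$$
Apply Lemma 4.7 to $-\gamma u$, using $e^{-v}-1\le-v+v^2/2$ for $v\ge0$. With probability at least $1-\delta/6$, for all $\gamma\in\Gamma$ with $\gamma\le1/M_h$,
$$
\hat E(u)\ge V(h)-\tfrac32\gamma C-s\ell_{\mathcal H}/(\gamma n). \tag{7}
$$
Choose $q'=p$ in the definition of $\hat V_{\rm lik}(h)$, and combine (5)–(7). This shows that $\hat V_{\rm lik}(h)$ is at least the right-hand side in the theorem. Finally, $V(\tilde h)\ge\hat V_{\rm lik}(\tilde h)\ge\hat V_{\rm lik}(h)$. ∎

We turn to the robust estimator. Fix $p^\circ\in\mathcal Q$ with $|\ln(p^\circ/p)|\le\xi$, and let $\hat\lambda=\hat\pi\mu p^\circ$. Then
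$$
\eta':=\langle|\lambda-\hat\lambda|\rangle\le e^\xi\eta+(e^\xi-1)s\le2(\eta+s\xi).
$$
For $q\in\mathcal Q$ and $\kappa\in\Gamma$, let $\rho$ and $\psi$ be the functions that define $t=t^\kappa_{p^\circ,q}$. Note that $\rho\psi=\min\{\rho^2/\kappa,\bar M|\rho|\}$, and put $D_\kappa(q)=\langle\hat\lambda\rho\psi\rangle\ge0$.

**Lemma 4.9.** *With probability at least $1-\delta/6$, for all $q\in\mathcal Q$ and $\kappa\in\Gamma$,*
$$
4\hat E(t^\kappa_{p^\circ,q})\ge D_\kappa(q)-12\bar M\eta'-16s\ell_{\mathcal Q}/(\kappa n).
$$

*Proof.* On a nonempty group, let $\bar P=(P_{p^\circ}+P_q)/2$. Then $P_{p^\circ}=(1+\rho)\bar P\le2\bar P$ and $[\bar P\rho]=0$. Consequently,
$$
[P_{p^\circ}t]=[\bar P\rho\psi],\qquad [P_{p^\circ}t^2]\le2[\bar P\psi^2]\le2[\bar P\rho\psi]/\kappa .
$$
Hence $[P_{p^\circ}(t-\kappa t^2/4)]\ge[\bar P\rho\psi]/2\ge[P_{p^\circ}\rho\psi]/4$. Since $\hat\lambda=[\hat\lambda]P_{p^\circ}$, we get
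$$
\langle\hat\lambda(t-\kappa t^2/4)\rangle\ge D_\kappa(q)/4 .
$$
We have $|t|\le2\bar M$ and $\kappa|t|/4\le1/2$. Thus replacing $\hat\lambda$ by $\lambda$ changes the left-hand side by at most $3\bar M\eta'$. Lemma 4.7, applied to $-\kappa t/4$, gives
$$
\hat E(t)\ge\langle\lambda(t-\kappa t^2/4)\rangle-4s\ell_{\mathcal Q}/(\kappa n)
$$
with probability at least $1-e^{-\ell_{\mathcal Q}}$. A union bound completes the proof. ∎

The following lemma shows that $D_\kappa(q)$ pays for the value that $h$ loses under a wrong $q$. Let
$$
\zeta(\omega)=\frac{\min\{\omega,\bar M\}}{1+\gamma\min\{\omega,\bar M\}} .
$$
This function is concave and nondecreasing, with $\zeta(0)=0$ and $\zeta\le\bar M$.

**Lemma 4.10.** *If $B_M(h)<\infty$, then for all $q\in\mathcal Q$ and $\gamma,\kappa\in\Gamma$,*
$$
\langle\lambda\zeta(\omega_{h,q})\rangle\ge(1-\xi)V(h)-9\gamma C(h)-2\kappa B_M(h)-D_\kappa(q)-\bar M\eta' .
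$$

*Proof.* Let $g$ be balanced with $|g|\le M$, and let $\sigma=\sigma_{q,p^\circ}$. We need two scalar inequalities. The first is
$$
\zeta(\omega e^y)\ge\omega(1+y)-9\gamma\omega^2\qquad\text{for }0\le\omega\le M,\ y\le\Lambda. \tag{8}
$$
Put $v=1+y$. We may assume that $v>0$. If $\omega e^y\ge\bar M$, the left-hand side is at least $\bar M/2\ge\omega v$. Otherwise, the inequality $1/X\ge2v-v^2X$ for $X>0$ gives
$$
\zeta(\omega e^y)=\frac{\omega}{e^{-y}+\gamma\omega}\ge\omega(2v-v^2e^{-y}-v^2\gamma\omega).
$$
If $y\le2$, use $ve^{-y}\le1$ and $v^2\le9$. If $y>2$, use $ve^{-y}\le1/2$ and $v\gamma\omega\le1/2$. This proves (8).

The second inequality holds on nonempty groups:
$$
|g\sigma|\le2\kappa g^2+\rho\psi. \tag{9}
$$
Indeed, $|\rho|=\tanh(|\sigma|/2)$, and $z(1-\tanh^2z)\le\tanh z$ for $z\ge0$. Thus $|\sigma|\le2|\rho|+\Lambda\rho^2$, and so $|g\sigma|\le2|g||\rho|+M\Lambda\rho^2$. This is at most $\bar M|\rho|$. It is also at most $2\kappa g^2+\rho^2/\kappa$, because $M\Lambda\le1/(2\kappa)$. This proves (9).

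We claim that every group satisfies
$$
[\lambda]\zeta(\omega_{h,q})\ge(1-\xi)[\tau]+[(\tau-\lambda g)\sigma]-9\gamma[\lambda\omega^{*2}]-2\kappa[\lambda g^2]-[\hat\lambda\rho\psi]-\bar M[|\lambda-\hat\lambda|]. \tag{10}
$$
If $[\lambda]=0$, then $[\tau]=0$ and the claim is clear. On an empty group, $\hat\lambda=0$ and $|\sigma|\le\Lambda/2$. The right-hand side is then at most $((1+\Lambda)M-\bar M)[\lambda]\le0$.

On any other group, $[\hat\lambda]>0$. Let $y=[\tau\sigma]/[\tau]-\xi\le\Lambda$. By Jensen's inequality,
$$
\omega_{h,q}=\frac{[h\mu p^\circ e^\sigma]}{[\hat\lambda]}\ge\frac{[\lambda]}{[\hat\lambda]}\,\omega^*e^y .
$$
The properties of $\zeta$ and (8) now give
$$
\begin{aligned}
[\lambda]\zeta(\omega_{h,q})&\ge[\lambda]\zeta(\omega^*e^y)-\bar M[(\hat\lambda-\lambda)_+]\\
&\ge(1-\xi)[\tau]+[\tau\sigma]-9\gamma[\lambda\omega^{*2}]-\bar M[(\hat\lambda-\lambda)_+].
\end{aligned}\tag{11}
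$$
By (9) and $0\le\rho\psi\le\bar M$,
$$
[\lambda g\sigma]\ge-2\kappa[\lambda g^2]-[\hat\lambda\rho\psi]-\bar M[(\lambda-\hat\lambda)_+].
$$
Together these prove (10).

Sum (10) over groups and take the expectation over $x$. The term $\langle(\tau-\lambda g)\sigma\rangle$ vanishes by (2). Taking the infimum over $g$ completes the proof. ∎

*Proof of Theorem 4.4.* Apply Lemma 4.7 to $\ln(1+\gamma\min\{\omega_{h',p^\circ},\bar M\})$ for all $h'\in\mathcal H$ and $\gamma\in\Gamma$, with $\ell=\ell_{\mathcal H}$. Apply it also to $-\ln(1+\gamma\min\{\omega_{h,q},\bar M\})$ for all $q\in\mathcal Q$ and $\gamma\in\Gamma$, with $\ell=\ell_{\mathcal Q}$. These events and that of Lemma 4.9 hold together with probability at least $1-\delta$.

Choose $q=p^\circ$ in $\hat V_{\rm rob}(h')$. We have
$$
\langle\lambda\min\{\omega_{h',p^\circ},\bar M\}\rangle\le\langle\hat\lambda\omega_{h',p^\circ}\rangle+\bar M\eta'\le e^\xi V(h')+\bar M\eta'. \tag{12}
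$$
By antisymmetry and Lemma 4.9, $4\max_{q'}\hat E(t^\kappa_{q',p^\circ})\le12\bar M\eta'+16s\ell_{\mathcal Q}/(\kappa n)$. Hence, for all $h'\in\mathcal H$,
$$
\hat V_{\rm rob}(h')\le e^\xi V(h')+13\bar M\eta' .
$$

For the comparator and any $q$, the first term of the estimator is at least $\langle\lambda\zeta(\omega_{h,q})\rangle-s\ell_{\mathcal Q}/(\gamma n)$. Choose $q'=p^\circ$, and add the bounds of Lemmas 4.9 and 4.10. The terms $D_\kappa(q)$ cancel, and we obtain
$$
\hat V_{\rm rob}(h)\ge(1-\xi)V(h)-9\gamma C(h)-\frac{s(\ell_{\mathcal H}+\ell_{\mathcal Q})}{\gamma n}-2\kappa B_M(h)-\frac{32s\ell_{\mathcal Q}}{\kappa n}-13\bar M\eta'.
$$
The first claim follows from $\hat V_{\rm rob}(\tilde h)\ge\hat V_{\rm rob}(h)$. Here we use $e^{-\xi}(1-\xi)\ge1-2\xi$, $V(h)\le Ms$, and $\eta'\le2(\eta+s\xi)$.

Finally, let $\mathcal P=\{p\}$ and $\bar M=M$. Then we can take $\xi=0$, all tests vanish, and the term with $\kappa$ does not depend on the policy. The error in $\hat\pi$ enters in three places:

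- In (12), it costs $M[(\lambda-\hat\lambda)_+]$ on each nonempty group.
- In the first line of (11), now with $y=0$, it costs $M[(\hat\lambda-\lambda)_+]$ on each nonempty group.
- On each empty group, the comparator loses $[\tau]\le M[|\lambda-\hat\lambda|]$.

These costs total at most $M\eta$. Since $\zeta(\omega^*)\ge\omega^*-\gamma\omega^{*2}$ and $\ell_{\mathcal Q}\le\ell_{\mathcal H}$, inequality (4) follows. ∎

### 4.5 Proofs for Section 4.3

*Proof of Theorem 4.5.* We use Assouad's method. Let $\epsilon=\frac15\sqrt{Mm/(rn)}\le\frac15$, and index the problems by $\nu\in\{\pm1\}^m$. The context $j$ is uniform on $\{1,\dots,m\}$. It has two lists $A_j^0$ and $A_j^1$, which are logged with probabilities $1-1/M$ and $1/M$. The class $\mathcal H$ consists of all deterministic choices between these lists, so $h\le M\pi$ for all $h\in\mathcal H$.

Clicks are generated as $w(c)=\mathbb 1\{U\le\bar w(j,c)\}$, with one uniform $U\in[0,1]$ per round. Each of the two lists has exactly $s$ cells with a positive click probability. This probability is $r$ in $A_j^0$ and $r(1+\epsilon\nu_j)$ in $A_j^1$. We realize it in two ways.

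(a) Take $K=s$ and $p=1$. The two lists contain disjoint sets of items, with relevances $r$ and $r(1+\epsilon\nu_j)$.

(b) Take $K=s(m+1)$, and split the positions into blocks $0,\dots,m$ of size $s$. There are $s$ items with relevance $2r$, and all others have relevance zero. List $A_j^0$ places the relevant items in block $0$, and $A_j^1$ places them in block $j$. The examination probability is $1/2$ in block $0$ and $(1+\epsilon\nu_j)/2$ in block $j$. The class $\mathcal P$ allows any value in $[1/4,3/4]$ for each of the blocks $1,\dots,m$.

In both cases $V(h)\le1.2sr$, so $B(h)\le2srM$ by Proposition 4.1. In (b), $\omega^*\le3/2$, so $C(h)\le2sr$.

If $\nu$ and $\nu'$ differ in one coordinate, the KL divergence between the laws of the datasets is at most
$$
\frac n{mM}\cdot\frac{(2r\epsilon)^2}{r(1-\epsilon)(1-r)}\le\frac7{25}.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Let $Z$ be the fraction of contexts in which $\tilde h$ picks the worse list. For a uniform $\nu$, it follows that $\mathbb EZ\ge1/4$. Since $Z\le1$, for some $\nu$ we have $Z\ge1/8$ with probability at least $1/7$. The loss equals $sr\epsilon Z$, which proves the claim. ∎

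*Proof of Proposition 4.6.* The space $\mathcal T$ is finite-dimensional. For $f\in\mathcal T$ and small $\epsilon>0$, the click probabilities $\bar we^{-\epsilon f}$ belong to the model. Under them, the value of $h$ is $V(h)-\epsilon\langle\tau f\rangle+o(\epsilon)$.

Suppose that some $f\in\mathcal T$ satisfies $\lambda f=0$ and $\langle\tau f\rangle>0$. Then $h$ is not balanced. A small fixed perturbation along $f$ lowers its value and leaves the law of the data unchanged, which gives the conclusion of (a).

Otherwise, the functional $f\mapsto\langle\tau f\rangle$ vanishes on the null space of the form $\langle\lambda ff'\rangle$ on $\mathcal T$. It is therefore represented by some $g\in\mathcal T$, which is a balanced weight. Let
$$
G=\langle\tau g\rangle=\langle\lambda g^2\rangle\ge B(h),
$$
and perturb along $g$ with $\epsilon=1/(5\sqrt{nG})$. The value drops by $(1+o(1))\sqrt{G/n}/5$. Since clicks are independent and $\bar w\le1/2$, the KL divergence between the laws of the datasets is at most $2n\epsilon^2G(1+o(1))=2/25+o(1)$. Their total variation distance is thus at most $1/5+o(1)$. The guarantee on $\underline V$ under the perturbed model now gives (b). ∎

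## 5 Weighted Click Estimators

Metrics such as the discounted cumulative gain count a click at position $k$ with a weight $\alpha_k\in[0,1]$. To optimize such a metric, replace $h(x,a,k)$ by $\alpha_kh(x,a,k)$ in all definitions. The proofs of Propositions 4.1 and 4.2 and of Theorems 4.3 and 4.4 use only that $h$ is a bounded nonnegative function. These results therefore hold for the weighted metric without change.

## 6 Related Work

Our results connect offline policy optimization with the estimation of position bias. We review these two areas and then the sources of our techniques.

Li et al. (2018) extended the clipping analysis of Strehl et al. (2010) to lists. In contextual bandits, pessimism later gave bounds that depend only on the comparator (Gabbianelli et al., 2024). Sakhi et al. (2024) obtained second-moment bounds by logarithmic smoothing, and Ryu et al. (2025) obtained variance bounds without tuning. These methods can be applied to the IP weights, or to the PBM weights when $p$ is known. In those cases, we claim no improvement in the statistical term, and the exact variance can be smaller than our $sC(h)$. When $p$ is unknown, only the IP weights are available to them. These weights have second moment $\langle h^2\bar w/\pi\rangle$, which we replace by $C(h)$ in the term with $\ln|\mathcal H|$. The former is infinite in the example of Section 4.1.

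In ranking, the pessimistic PBM analysis of Cief et al. (2024) assumes known examination probabilities and estimates relevance separately in each context. The exposure-based bounds of Gupta et al. (2023) also take the examination probabilities as given. The estimators of Oosterhuis (2023) and Buchholz et al. (2024) take them as an input, and the latter trades the bias of a wrong input against variance. Liu et al. (2025) analyze pessimism in offline combinatorial bandits without contexts, under coverage of the base arms of an optimal action.

Agarwal et al. (2019) estimate position bias from logs without a relevance model, and Fang et al. (2019) let it depend on the context. Aslanyan and Porwal (2018) eliminate relevance from the likelihood, and our use of $P_q$ is a form of this idea. M. Chen et al. (2024) show that relevance is identifiable exactly when a graph on the bias factors is connected. Our position graph is a weighted version of theirs. These works do not give finite-sample guarantees for a policy chosen with the estimated bias.

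Condition (2) is the usual orthogonality condition of semiparametric statistics (Bickel et al., 1993). Effective resistance is known to govern estimation from pairwise comparisons (Hendrickx et al., 2019) and entrywise matrix estimation (Y. Chen et al., 2024). Our bounded tests follow the ideas of Huber (1965) and Baraud et al. (2017). Lemma 4.8 adapts the set-shrinking argument of Blum and Kalai (1999). Puchkin and Zhivotovskiy (2023) prove related bounds without logarithmic factors for exp-concave losses.

## 7 Conclusions

We show that a ranking policy can be optimized offline under the coverage condition of the PBM without knowing the examination probabilities, as long as the log connects the positions. The extra cost is additive and does not grow with the policy class. A robust version of the method tolerates an estimated logging policy.

Several questions remain open. Our minimax rate assumes that $\Lambda$ is bounded and that $d\le\log_2|\mathcal H|$. We do not know whether the factor $2+\Lambda$ in (3) is necessary. For the PBM with $K$ free examination probabilities, our lower bound matches the second term only when $s$ is a constant. We also do not address the cost of maximizing over $\mathcal H$, the cascade model, or empirical performance.
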